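# A Partitioned Method for Minimizing Sparse Convex Polynomials in the Current Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a convex polynomial in $n$ variables that is a sum of $m$ elements, each depending on a bounded number of variables. The elements may be nonconvex and the sparsity pattern is arbitrary. Given a bound $M$ on the coefficients and on the norm of a minimizer, a randomized partitioned method finds an $\varepsilon$-minimizer in $\tilde O(n^{2.372}+mn^{1/3})$ real arithmetic operations. The hidden factor is polynomial in the degree and in $\ln(nM/\varepsilon)$. This improves the cutting plane bound $\tilde O(n^3+mn)$. For meshes with $O(n)$ local elements the cost is that of nested dissection: $\tilde O(n^{3/2})$ in the plane and $\tilde O(n^2)$ on regular three-dimensional grids. The bounds extend to uniformly analytic elements that are known only through their values, if the sum is convex on a cube and has a minimizer in a fixed smaller cube.

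*Keywords:* partially separable optimization, nonconvex elements, convex polynomials, variable metric method, arithmetic complexity

*2020 MSC:* 90C25, 90C06, 90C53, 68Q25

## 1. Introduction

This paper concerns the unconstrained problem

$$\min f(x)=\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is convex and each element $f_i$ depends on at most $r$ variables. We write $x^*$ for a minimizer and $f^*=f(x^*)$. An $\varepsilon$-minimizer is a point with $f(x)\le f^*+\varepsilon$.

The partitioned quasi-Newton methods of Griewank and Toint [2] keep one small matrix for each element. The global theory of the partitioned BFGS method [3, 4] assumes that every element is convex, and such a decomposition need not exist [5]. Cao and Yao [1] avoided this assumption by using the PSB update with a projected direction. They proved global and superlinear convergence when the sum is uniformly convex and the element Hessians are Lipschitz continuous. Their result is asymptotic, and it leaves open how much it costs to minimize a convex sum of nonconvex elements.

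For convex elements, very good bounds are known. Cohen, Lee and Song [6] solved linear programs in the current matrix multiplication time, and Lee, Song and Zhang [7] extended this to sums of low-dimensional convex functions. Faster methods exist for small treewidth [8] and for linear programs with small separators [9]. All these methods attach a barrier to each convex piece. For $\ell_p$ regression, the number of linear systems has been reduced to at most the cube root of the dimension, up to logarithms and factors depending on $p$ [10, 11]. Special methods for convex quartics are given in [12, 13].

Much less is known for a general convex polynomial. Slot, Steurer and Wiedmer [14] recently proved polynomial-time solvability in the bit model, by bounding the norm of a minimizer and applying the ellipsoid method. Once such a bound is given, the best operation count that we know of comes from the cutting plane method of [15]. For bounded $r$ it is $\tilde O(n^3+mn)$.

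Here and below, $f$ has degree at most $d\ge2$, the number $M$ bounds its coefficients and $\|x^*\|$, and $\tilde O$ hides a factor polynomial in $d$ and $\ln(nM/\varepsilon)$. We count exact real operations, including square roots and draws of Gaussian random numbers. We prove that, for bounded $r$,

$$\tilde O\big(n^{2.372}+mn^{1/3}\big) \tag{1.2}$$

operations suffice, with probability at least $1-\varepsilon$. The first term is the cost of $\tilde O(1)$ matrix inversions. Since a single monomial is an admissible element, (1.2) holds for every convex polynomial of fixed degree with $m$ monomials that attains its minimum. Neither uniform convexity nor small separators are required.

The method builds its metric by averaging the element Hessians over a Gaussian distribution. We show that, for any convex polynomial, this metric has three useful properties. The minimizer lies at distance $\tilde O(\sqrt n)$. The averaged Hessian changes slowly. Its trace is $\tilde O(n)$ on the relevant level set. The first two properties give $\tilde O(n^{1/3})$ Newton systems, and the third makes each system cheap.

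Several ingredients are borrowed. The averaged update is used in Gaussian variational inference [16, 17], and its sparse evaluation appears in [18]. The plan of rounding first and then accelerating follows [11], where Lewis weights provide the metric. The acceleration is that of Monteiro and Svaiter [19], with the ball argument of [20] and the damping of [21]. The Newton estimate is as in [22], and the preconditioner is that of [23]. What is new is the analysis of the metric for arbitrary convex polynomials and the resulting complexity bounds.

The paper proceeds as follows. Section 2 introduces the update and proves its properties. Section 3 states the method and establishes its convergence. Section 4 counts operations, treats analytic elements, and shows that regrouping cannot produce small convex elements. Section 5 contains some remarks.

## 2. The Averaged Partitioned Update and Its Properties

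Throughout, $\xi$ is a standard Gaussian vector and $\|\cdot\|$ is the Euclidean or spectral norm. For a polynomial $\varphi$ and a positive definite matrix $\Sigma$, put

$$\varphi_\Sigma(x)=\mathbb E\,\varphi(x+\Sigma^{1/2}\xi).$$

If $\varphi$ is convex, Jensen's inequality gives $\varphi\le\varphi_\Sigma\le\varphi_{\Sigma'}$ whenever $\Sigma\preceq\Sigma'$. We use the identity $\mathbb E[\xi_jq(\xi)]=\mathbb E[\partial_jq(\xi)]$ without further mention.

The *pattern* of (1.1) consists of the diagonal and of all pairs of variables that occur in a common element. A *sweep* is one evaluation of $\nabla f_\Sigma$ and $\nabla^2f_\Sigma$. It is carried out element by element and needs only the entries of $\Sigma$ in the pattern. A *factorization* takes a positive definite matrix $B$ supported on the pattern, and returns its Cholesky factor and the entries of $B^{-1}$ in the pattern.

Our main tool is Markov's inequality. If $q$ has degree at most $d$ and $|q|\le1$ on $[-1,1]$, then $|q'|\le d^2$ there. By iteration and Taylor's formula,

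$$|q^{(j)}|\le d^{2j}\ \text{ on }[-1,1],\qquad |q(1+\sigma)|\le e^{d^2\sigma}\ \text{ for }\sigma\ge0. \tag{2.1}$$

**Lemma 2.1.** *Let $\varphi\ge0$ be a convex polynomial of degree at most $d$. Put $\Gamma=\varphi_I$ and $A=\nabla^2\Gamma$. Then the following hold at every point $v$.*

*(a) $\operatorname{tr}A(v)\le d^2\,\Gamma(v)$.*

*(b) For every orthogonal projector $P$ and $0\le\sigma\le d^{-2}$,*
$$\mathbb E\,\varphi(v+\xi+\sigma P\xi)\le\Gamma(v)+2\sigma\operatorname{tr}(PA(v)).$$

*(c) $|D^3\Gamma(v)[u,u,h]|\le d\,\|h\|\,u^TA(v)u$ for all $u,h$. In particular, $A(w)\preceq e^{d\|w-v\|}A(v)$.*

*Proof.* The polynomial $p(t)=\mathbb E\,\varphi(v+(I-P)\xi+tP\xi)$ is even and convex. It satisfies $p(1)=\Gamma(v)$ and $p'(1)=\operatorname{tr}(PA(v))$. Hence $0\le p\le p(1)$ and $|p'|\le p'(1)$ on $[-1,1]$. Applying (2.1) to $p$ with $P=I$ gives (a). Applying it to $p'$ gives

$$p(1+\sigma)-p(1)\le p'(1)\int_0^\sigma e^{d^2t}\,dt\le2\sigma p'(1),$$

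which is (b).

For (c), let $\|h\|=1$ and $\gamma=h^T\xi$. The conditional expectation $q(\gamma)=\mathbb E[u^T\nabla^2\varphi(v+\xi)u\mid\gamma]$ is a nonnegative polynomial of degree at most $d-2$, and

$$u^TA(v)u=\mathbb E\,q(\gamma),\qquad D^3\Gamma(v)[u,u,h]=\mathbb E[\gamma q(\gamma)].$$

The Gauss–Hermite rule with $N=\lceil d/2\rceil$ nodes has positive weights and is exact for both expectations. Its nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{N-1}$. They therefore have modulus at most $2\sqrt{N-1}\le d$. This proves the first inequality in (c), and the second follows by integration along the segment from $v$ to $w$. □

We now define the update. Let $\Lambda$ be a positive integer, and put

$$\vartheta=\frac1{34d^8},\qquad K=\frac{104\Lambda}{\vartheta}.$$

For a scale $T>0$, let $\varphi=(f-f^*)/T$. Only derivatives of $\varphi$ will be computed, so $f^*$ need not be known. At a fixed point $x$, start from $B_0=e^{2\Lambda}I$ and set

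$$B_{j+1}=(1-d^{-2})B_j+d^{-2}G_j,\qquad G_j=\nabla^2\varphi_{B_j^{-1}}(x)=\frac1T\sum_{i=1}^m\nabla^2(f_i)_{B_j^{-1}}(x), \tag{2.2}$$

for $0\le j<J=4\Lambda d^2$. Each $B_j$ is a multiple of $I$ plus a sum of element matrices. The element matrices may be indefinite, but $B_j$ is positive definite because $G_j\succeq0$.

Write $B=B_J=LL^T$ and $C=L^{-T}$. The subproblem associated with $x$ is to minimize

$$F(v)=\mathbb E\,\varphi\big(x+C(v+\xi)\big)+\tfrac12\|v\|^2. \tag{2.3}$$

In the rest of this section we suppose that

$$\varphi(x)\le Kn,\qquad \varphi_I(x)\le e^\Lambda,\qquad \|x-x^*\|\le e^\Lambda. \tag{2.4}$$

The next lemma shows that the Gaussian distributions never become too wide.

**Lemma 2.2.** *If (2.4) holds, then $\varphi_{B_j^{-1}}(x)\le\varphi(x)+9\Lambda n$ for $0\le j\le J$.*

*Proof.* Let $\delta_j=\varphi_{B_j^{-1}}(x)-\varphi(x)$. By convexity, $\delta_0\le e^{-\Lambda}(\varphi_I(x)-\varphi(x))\le1$.

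Fix $j$ and make a linear change of variables after which $B_j=I$. Put $\sigma=d^{-2}\le1/4$, and let $P$ project onto the eigenvectors of $G_j$ with eigenvalues below one. The eigenvalues of $B_{j+1}^{-1}$ are at most $(1-\sigma)^{-1}\le(1+\sigma)^2$ on the range of $P$, and at most one on its complement. Thus $B_{j+1}^{-1}\preceq(I+\sigma P)^2$. Lemma 2.1(b) now gives

$$\delta_{j+1}\le\delta_j+2\sigma\operatorname{tr}(PG_j)\le\delta_j+2\sigma n .$$

Consequently $\delta_j\le1+8\Lambda n\le 9\Lambda n$. □

The following theorem shows that they nevertheless become wide enough. The bound on $u^TG_ju$ in its proof is related to the quadratic lower bound for convex polynomials in [24].

**Theorem 2.1.** *If (2.4) holds, then $u=x^*-x$ satisfies $u^TBu\le17d^8Kn$. Moreover,*

$$F(0)\le2Kn,\qquad \min F+n\le(1-\vartheta/2)Kn. \tag{2.5}$$

*Proof.* Fix $0\le j\le J$. Let $\zeta=B_j^{-1/2}\xi$ and $q_j(t)=\mathbb E\,\varphi(x+tu+\zeta)$. By Lemma 2.2, the even convex polynomial $\sigma\mapsto\mathbb E\,\varphi(x+\sigma\zeta)-\varphi(x)$ lies between $0$ and $9\Lambda n$ on $[-1,1]$. By (2.1), it is at most $25\Lambda n$ for $1\le\sigma\le1+d^{-2}$.

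Let $0\le t\le1/(2d^2)$, so that $(1-t)^{-1}\le1+d^{-2}$. We have

$$x+tu+\zeta=(1-t)\Big(x+\frac{\zeta}{1-t}\Big)+tx^*.$$

Since $\varphi$ is convex and $\varphi(x^*)=0$, it follows that

$$0\le q_j(t)\le(1-t)Kn+25\Lambda n\le2Kn. \tag{2.6}$$

Apply (2.1) to $q_j-Kn$ on the interval $[0,1/(2d^2)]$. For $j<J$ this gives

$$u^TG_ju=q_j''(0)\le d^4(4d^2)^2Kn=16d^8Kn .$$

The matrix $B$ is a convex combination of $B_0,G_0,\dots,G_{J-1}$, in which $B_0$ has weight at most $e^{-4\Lambda}$. Since $u^TB_0u\le e^{4\Lambda}$, we obtain $u^TBu\le17d^8Kn$.

Finally, $F(0)=q_J(0)\le2Kn$. Taking $v=\vartheta C^{-1}u$ and using (2.6), we get

$$\min F\le q_J(\vartheta)+\tfrac12\vartheta^2u^TBu\le\big(1-\tfrac34\vartheta\big)Kn+25\Lambda n .$$

As $\vartheta K/4=26\Lambda$, this proves (2.5). □

## 3. An Accelerated Partitioned Method

By (2.5), solving the subproblem to within $n$ reduces the bound on $f(x)-f^*$ by the factor $1-\vartheta/2$. This section shows how to do so quickly. We work under the following assumption.

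**Assumption 3.1.** (a) The function $f$ is a convex polynomial of degree at most $d$, where $d\ge2$.

(b) A number $M\ge2$ is known such that the absolute values of the coefficients of $f$ sum to at most $M$, and $f$ has a minimizer of norm at most $M$.

Let $0<\varepsilon<1$. We take $\Lambda=\lceil c\,d\ln(ndM/\varepsilon)\rceil$, where $c$ is a sufficiently large absolute constant.

Lemma 2.1, applied to $v\mapsto\varphi(x+Cv)$, shows that the function (2.3) satisfies

$$\nabla^2F\succeq I,\qquad \operatorname{tr}\nabla^2F\le n+d^2F,\qquad |D^3F[u,u,h]|\le d\|h\|\,u^T\nabla^2F\,u. \tag{3.1}$$

Each inner iteration starts from a point $y$ and produces a point $w$ and a number $\mu$ with

$$\|\nabla F(w)+\mu(w-y)\|\le\tfrac12\mu\|w-y\|. \tag{3.2}$$

**Algorithm 3.1.** Accelerated Partitioned Method

**Step 0.** Choose an integer $k$ with $1\le k\le n^{1/3}$. Put $\lambda=n/k$ and $\tau=\lambda^{-1/2}$. Add $\varepsilon\|x\|^2/(2M^2)$ to $f$. Set $x=0$ and $T=M^2/(Kn)$.

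**Step 1.** If $KnT\le\varepsilon/2$, return $x$. Otherwise compute $B$ by (2.2) and factorize it, which defines $F$. Set $v=z=0$.

**Step 2.** Put $y=(v+\tau z)/(1+\tau)$. Take the first $\mu$ among $\lambda,2\lambda,4\lambda,\dots$ for which $w=y-\nabla F(y)/\mu$ satisfies (3.2).

**Step 3.** While $\mu>\lambda$ and $\|w-y\|<1/(100d)$, do the following. Halve $\mu$, put $b=\nabla F(w)+\mu(w-y)$, find $s$ with

$$\|(\nabla^2F(w)+\mu I)s+b\|\le\|b\|/20, \tag{3.3}$$

and replace $w$ by $w+s$.

**Step 4.** Put $\gamma=\lambda/\mu$ and $a=\gamma\tau$. Replace $v$ and $z$ by

$$v_+=\frac{(1-\gamma)v+(\gamma+a)w}{1+a},\qquad z_+=\frac{z+aw-a\nabla F(w)}{1+a}.$$

Call the iteration *full* if $\mu=\lambda$. If fewer than $\lceil2\sqrt\lambda\ln(2K)\rceil$ full iterations have occurred since Step 1, go to Step 2.

**Step 5.** Set $x:=x+Cv$ and $T:=(1-\vartheta/2)T$. Go to Step 1.

From now on $f$, $f^*$ and $x^*$ refer to the regularized function, unless stated otherwise. In Lemmas 3.1–3.4 we consider one passage through Steps 1–4 at which (2.4) holds.

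**Lemma 3.1.** *Every repetition in Step 3 preserves (3.2).*

*Proof.* Let $\mu$ be the halved value and $\rho=\|w-y\|<1/(100d)$. Condition (3.2) holds with $2\mu$, so $\|b\|\le2\mu\rho$. Write $G=\nabla^2F(w)$. By (3.3), $\|(G+\mu I)s\|\le2.1\mu\rho$. Hence

$$\|s\|\le2.1\rho,\qquad s^TGs\le4.41\mu\rho^2 .$$

Taylor's formula and (3.1) give

$$\|\nabla F(w+s)-\nabla F(w)-Gs\|\le\tfrac12d\,e^{d\|s\|}s^TGs\le d\,s^TGs .$$

Therefore $w'=w+s$ satisfies

$$\|\nabla F(w')+\mu(w'-y)\|\le(0.1+4.41d\rho)\mu\rho\le\mu\rho/6. \tag{3.4}$$

Let $p_\nu$ minimize $F+\frac\nu2\|\cdot-y\|^2$. Strong convexity gives $\|w-p_{2\mu}\|\le\rho/2$ and $\|w'-p_\mu\|\le\rho/6$. The distance $\|p_\nu-y\|$ is nonincreasing in $\nu$. Thus

$$\|w'-y\|\ge\|p_{2\mu}-y\|-\rho/6\ge\rho/3 .$$

Together with (3.4), this proves (3.2) for $w'$. □

Let $v^*$ minimize $F$. Put $F^*=F(v^*)$ and $E=F(v)-F^*+\frac12\|z-v^*\|^2$.

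**Lemma 3.2.** *Step 4 changes $E$ into a value $E_+$ with*

$$(1+a)E_+\le E-\tfrac38\lambda\|w-y\|^2. \tag{3.5}$$

*Consequently $E\le2Kn$ throughout, and Step 5 is reached after $\tilde O(\sqrt{n/k})$ iterations, with $F(v)\le F^*+n$.*

*Proof.* Put $g=\nabla F(w)$. By convexity,

$$(1+a)(F(v_+)-F^*)\le F(v)-F^*+a(F(w)-F^*)-\gamma g^T(v-w). \tag{3.6}$$

The point $z_+$ minimizes

$$Q(u)=\tfrac12\|u-z\|^2+a\,g^T(u-w)+\tfrac a2\|u-w\|^2 .$$

Dropping the last term shows that $Q(z_+)\ge a\,g^T(z-w)-\frac12a^2\|g\|^2$. Since $\nabla^2F\succeq I$, we also have $Q(v^*)\le\frac12\|z-v^*\|^2-a(F(w)-F^*)$. Subtracting these bounds gives

$$\tfrac{1+a}2\|z_+-v^*\|^2\le\tfrac12\|z-v^*\|^2-a(F(w)-F^*)-a\,g^T(z-w)+\tfrac12a^2\|g\|^2 .$$

Adding (3.6) and using the definition of $y$, we obtain

$$(1+a)E_+\le E-\gamma(1+\tau)g^T(y-w)+\frac{\gamma}{2\mu}\|g\|^2 .$$

Squaring (3.2) gives $g^T(y-w)\ge\|g\|^2/(2\mu)+\frac38\mu\|w-y\|^2$. This proves (3.5).

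Because $F^*\ge\frac12\|v^*\|^2$, the initial value of $E$ is at most $F(0)\le2Kn$. An iteration that is not full has $\|w-y\|\ge1/(100d)$. By (3.5) there are $O(d^2Kk)$ such iterations, and $k\le\sqrt{n/k}$. A full iteration divides $E$ by at least $1+\tau\ge e^{\tau/2}$. The prescribed number of full iterations therefore gives $E\le n$. □

The next two lemmas show that the Newton matrices have few large eigenvalues, and that (3.3) is therefore cheap to achieve.

**Lemma 3.3.** *Whenever (3.3) is to be solved, $\operatorname{tr}\nabla^2F(w)\le5d^2Kk\mu$.*

*Proof.* By Lemma 3.2, $F(v)\le4Kn$, and both $v$ and $z$ lie within $2\sqrt{Kn}$ of $v^*$. Hence $\|y-v\|\le\tau\|z-v\|\le4\sqrt{Kk}$, and so $\|w-v\|\le5Kk$. Condition (3.2) holds with $2\mu$, which gives $\|\nabla F(w)\|\le3\mu\|w-y\|\le\mu/50$. Since $n\le k\mu$, convexity yields

$$F(w)\le F(v)+\|\nabla F(w)\|\,\|w-v\|\le4.1Kk\mu .$$

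The claim follows from (3.1). □

We use the following consequence of [25, Corollary 10.9]. There is an absolute constant $c_1\ge1$ with this property. Let $W$ be an $n\times n$ matrix, let $4\le\ell\le n/2$, and let $S$ be an $n\times2\ell$ standard Gaussian matrix. If $\Pi$ is the orthogonal projector onto the range of $WS$, then with probability at least $1-6e^{-\ell}$,

$$\|(I-\Pi)W\|^2\le c_1\|W\|_F^2/\ell. \tag{3.7}$$

By a *block product* we mean the product of $C$, $C^T$ or a matrix $\nabla^2f_\Sigma$ with an $n\times k$ matrix.

**Lemma 3.4.** *With probability at least $1-6e^{-K}$, a vector satisfying (3.3) can be found with one sweep, $\tilde O(1)$ block products and $\tilde O(nk^2)$ further operations.*

*Proof.* Let $G=\nabla^2F(w)$ and $\ell=\lceil5c_1d^2Kk\rceil$. After one sweep, $G$ can be applied to $k$ vectors by three block products. If $2\ell>n$, then $n=\tilde O(k)$, and we form $G$ and solve directly.

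Otherwise draw $S$, and put $Y=GS$ and $\hat G=Y(S^TY)^{-1}Y^T$. Then $G-\hat G=G^{1/2}(I-\Pi)G^{1/2}$, where $\Pi$ is the projector for $W=G^{1/2}$. By (3.7) and Lemma 3.3, $0\preceq G-\hat G\preceq\mu I$ with the stated probability. The matrix $H=\hat G+\mu I$ then satisfies

$$H\preceq G+\mu I\preceq2H,\qquad H^{-1}=\mu^{-1}\big(I-Y(\mu S^TY+Y^TY)^{-1}Y^T\big).$$

Starting from $s=0$, each step

$$s:=s-\tfrac12H^{-1}\big((G+\mu I)s+b\big)$$

at least halves the $H^{-1}$-norm of the residual. The condition number of $H$ is at most $1+5d^2Kk$, so $\tilde O(1)$ steps give (3.3). We apply $H^{-1}$ in the displayed form, which requires only one inversion of order $2\ell$. □

We can now prove the convergence theorem.

**Theorem 3.1.** *Let Assumption 3.1 hold, and solve (3.3) as in Lemma 3.4. With probability at least $1-\varepsilon$, Algorithm 3.1 returns an $\varepsilon$-minimizer of the original function after*

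-   *$\tilde O(1)$ factorizations,*
-   *$\tilde O(\sqrt{n/k})$ sweeps and block products, and*
-   *$\tilde O((nk)^{3/2})$ further operations.*

*If the Newton systems are solved exactly instead, the method is deterministic and needs $\tilde O(\sqrt{n/k})$ of them.*

*Proof.* The regularized function has its minimizer in the ball of radius $M$. Every $\varepsilon/2$-minimizer of it is an $\varepsilon$-minimizer of the original function. Moreover,

$$f(0)-f^*\le\|\nabla f(0)\|\,\|x^*\|\le M^2,\qquad f(x)-f^*\ge\frac{\varepsilon}{2M^2}\|x-x^*\|^2 .$$

We show by induction that $f(x)-f^*\le KnT$ at Step 1. This is true initially. Suppose that it holds and that the algorithm does not stop. Then $\|x-x^*\|^2\le2M^4/\varepsilon$ and $T\ge\varepsilon/(2Kn)$. Hence $\varphi_I(x)\le Kn\,(dM/\varepsilon)^{O(d)}$, and (2.4) holds by the choice of $\Lambda$. Jensen's inequality, Lemma 3.2 and Theorem 2.1 give

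$$\varphi(x+Cv)\le F(v)\le F^*+n\le(1-\vartheta/2)Kn .$$

This completes the induction. The returned point thus has the required accuracy, and Step 1 is executed $O(d^8\ln(M/\varepsilon))$ times. Each execution uses $J+1$ factorizations and $J$ sweeps.

It remains to bound the loops in Steps 2 and 3. Because of the regularization, $B\succeq\varepsilon M^{-4}I$. By Lemma 3.2, $\|y\|\le4\sqrt{Kn}$. Therefore $\|\nabla F(y)\|$ and $\|\nabla^2F(y)\|$ are at most $e^{O(\Lambda)}$. By Lemma 2.1(c), the test in Step 2 is passed as soon as

$$\mu\ge\max\{d\|\nabla F(y)\|,\ 6\|\nabla^2F(y)\|\}.$$

So Step 2 makes $O(\Lambda)$ trials, and Step 3 makes $O(\Lambda)$ repetitions.

The stated counts now follow from Lemmas 3.2 and 3.4. There are at most $\sqrt n\,(d\Lambda)^{O(1)}$ systems (3.3), so the total failure probability is at most $6e^{-K}\sqrt n\,(d\Lambda)^{O(1)}\le\varepsilon$. □

## 4. Arithmetic Cost and Applications

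In this section $r$ is bounded by a constant, and polynomial elements are given by their coefficients. An element of degree at most $d$ has $O(d^r)$ monomials. Their means under a Gaussian vector $X$ with mean $x$ and covariance $\Sigma$ follow from the recursion

$$\mathbb E[X_jq(X)]=x_j\,\mathbb E\,q(X)+\sum_l\Sigma_{jl}\,\mathbb E\,\partial_lq(X).$$

A sweep therefore costs $\tilde O(m+n)$ operations.

For a given ordering of the variables, let $n_j$ be the number of structural nonzeros in column $j$ of the Cholesky factor of the pattern.

**Theorem 4.1.** *Let Assumption 3.1 hold, and let the elements be polynomials of degree at most $d$ in at most $r$ variables. Then an $\varepsilon$-minimizer can be computed within each of the following numbers of operations.*

*(a) $\tilde O(n^{2.372}+mn^{1/3})$, with probability at least $1-\varepsilon$.*

*(b) $\tilde O\big(\sum_jn_j^2+\sqrt n\,(m+\sum_jn_j)\big)$, with probability at least $1-\varepsilon$.*

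*(c) $\tilde O\big(n^{1/3}(m+\sum_jn_j^2)\big)$, deterministically.*

*Proof.* (a) By [26], two $n\times n$ matrices can be multiplied in $O(n^{2.372})$ operations, and an $n\times n$ matrix can be multiplied by an $n\times\lceil n^{0.32}\rceil$ matrix in $n^{2+o(1)}$ operations. By block recursion, the first bound also covers a factorization and the explicit computation of $C$.

Take $k=\lfloor n^{1/3}\rfloor$. Splitting the columns into groups shows that a block product costs $n^{2+1/3-0.32+o(1)}$. All block products together therefore cost $\tilde O(n^{2.35})$. The sweeps cost $\tilde O((m+n)n^{1/3})$, and the remaining work is $\tilde O(n^2)$.

(b) Take $k=1$. A sparse Cholesky factorization costs $O(\sum_jn_j^2)$. The entries of the inverse on the pattern of the factor can be computed at the same cost [27]. Products with $C$ and $C^T$ are triangular solves, and each block product costs $O(\sum_jn_j)$.

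(c) Take $k=\lfloor n^{1/3}\rfloor$. The exact Newton system in Step 3 is equivalent to

$$\big(\nabla^2\varphi_{B^{-1}}(x+Cw)+(1+\mu)B\big)(Cs)=-Lb .$$

Its matrix is positive definite and supported on the pattern, so one sparse factorization solves it. □

For planar graphs and two-dimensional finite element meshes with bounded elements, nested dissection gives $\sum n_j=O(n\log n)$ and $\sum n_j^2=O(n^{3/2})$ [28]. For regular three-dimensional grids with local elements, the corresponding bounds are $O(n^{4/3})$ and $O(n^2)$. If $m=O(n)$, part (b) thus gives $\tilde O(n^{3/2})$ and $\tilde O(n^2)$ operations, respectively. Up to the hidden factor, this is what nested dissection needs for a single Newton step.

The polynomial dependence on $d$ allows us to treat elements that are not polynomials and are available only through function values.

**Theorem 4.2.** *Fix $r$, a number $0<\alpha<1$, and a complex neighbourhood $U$ of $[-1,1]$. Suppose that each element is real on the real cube, and is holomorphic and bounded by $M$ when its variables range over $U$. Suppose that $f$ is convex on $[-1,1]^n$, and that its minimum $f^*$ over this cube is attained at a point $x^*\in[-\alpha,\alpha]^n$.*

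*Then a point of the cube with $f(x)\le f^*+\varepsilon$ can be found from $\tilde O(m)$ element values, within each of the bounds of Theorem 4.1. Here $\tilde O$ hides a power of $\ln(mnM/\varepsilon)$.*

*Proof.* We may suppose that every variable occurs in some element. Put $\delta=\varepsilon/(2m(r+3))$. Let $z$ denote the variables of $f_i$, and let a bar denote projection onto the cube.

Tensor Chebyshev interpolation converges geometrically for analytic functions, together with derivatives [29]. It provides a polynomial $p_i$ of total degree $D=O(\ln(M/\delta))$ such that

$$|p_i-f_i|\le\delta,\qquad \|\nabla^2p_i-\nabla^2f_i\|\le\delta$$

on the cube. Let $M_1=O(M)$, with $M_1\ge1$, bound $f_i$, $p_i$ and their Hessians there. For $t=\|z\|_\infty\ge1$, Chebyshev's inequality on the line through $0$ and $z$ bounds $|p_i(z)|$ and $\|\nabla^2p_i(z)\|$ by $M_1(2t)^D$.

Fix an integer $l$ with $\alpha^{-2l}\ge4r$, and put

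$$\theta(z)=\frac1{2r}\sum_j\big((z_j/\alpha)^2+(z_j/\alpha)^{2l}\big).$$

Then $\nabla^2\theta\succeq I/r$. Also $\theta\le1$ when $\|z\|_\infty\le\alpha$, and $\theta\ge2t$ when $t\ge1$. Define

$$\tilde f_i=p_i+\delta\|z\|^2+\delta\theta^{q},\qquad q=D+1+\lceil\log_2(2rM_1/\delta)\rceil .$$

Outside the cube, both $\delta\theta^q$ and the least eigenvalue of its Hessian are at least $2M_1(2t)^D$. Considering the inside and the outside separately, we get for every $z$

$$\nabla^2\tilde f_i(z)\succeq\nabla^2f_i(\bar z)+\delta I,\qquad \tilde f_i(z)\ge f_i(\bar z)-\delta .$$

Now sum over $i$. Since $\nabla^2f(\bar x)\succeq0$, the polynomial $\tilde f=\sum_i\tilde f_i$ is $\delta$-strongly convex on $\mathbb R^n$. Furthermore,

$$\tilde f(x)\ge f(\bar x)-m\delta,\qquad \tilde f(x^*)\le f^*+m(r+2)\delta .$$

Its minimizer therefore lies within $\sqrt{2m(r+3)}$ of $x^*$. Its degree and the logarithm of its coefficient sum are $O(\ln(mM/\varepsilon))$, and it has the same pattern as $f$. Theorem 4.1 yields an $\varepsilon/2$-minimizer $x$ of $\tilde f$, and then $f(\bar x)\le f^*+\varepsilon$. □

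Finally, we show that these results cannot be obtained by regrouping the objective into small convex elements.

**Proposition 4.1.** *For every $n\ge4$ there is a uniformly convex polynomial of degree 12 which is a sum of three-variable elements and has the following property. In every representation of it as a finite sum of convex functions, some summand depends on at least $(n-2)/4$ variables.*

*Proof.* Let $N=n-2$, $y\in\mathbb R^2$ and $u\in\mathbb R^N$. Let $a_j$ be the unit vector at angle $j\pi/N$, and let $b_j$ be a unit vector orthogonal to it. Put

$$W_j(t)=(t^4-2t^2)a_ja_j^T+2N^2t^2b_jb_j^T,\qquad W(u)=2I+\sum_{j=1}^NW_j(u_j).$$

For a unit vector $h$, we have $h^TW_jh\ge-1$. This quantity is nonnegative unless $|b_j^Th|<1/N$, which happens for at most one $j$. Hence $W(u)\succeq I$. Define

$$f(y,u)=\tfrac12y^TW(u)y+c_2N^2\sum_{j=1}^N\rho_j^3,\qquad \rho_j=1+\|y\|^4+u_j^2 .$$

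In a direction $(h,s)$, the second derivative of $\rho_j^3$ is at least $6\rho_j^2(\|y\|^2\|h\|^2+s_j^2)$. The second derivative of the first term of $f$ is

$$h^TW(u)h+\sum_j\big(2s_j\,h^TW_j'y+\tfrac12s_j^2\,y^TW_j''y\big).$$

The $j$th summand has modulus $O(N^2)\,\rho_j^2(\|y\|^2\|h\|^2+s_j^2)$. So $f$ is uniformly convex if $c_2$ is a sufficiently large absolute constant.

Suppose that $f=\sum_i\phi_i$, where each $\phi_i$ is convex and depends on at most $R$ variables. By Alexandrov's theorem, for almost every $y$ the matrices $\nabla_y^2\phi_i(y,u)\succeq0$ exist for all $i$ and all $u\in\{0,e_1,\dots,e_N\}$. Summands that do not depend on $u_j$ cancel in the following difference, so

$$a_j^T\big(\nabla_y^2f(y,0)-\nabla_y^2f(y,e_j)\big)a_j\le\sum_{i:\ \phi_i\text{ depends on }u_j}\operatorname{tr}\nabla_y^2\phi_i(y,0).$$

The sum of the right-hand sides over $j$ is at most $R\operatorname{tr}\nabla_y^2f(y,0)$. Let $y\to0$. Since $\nabla_y^2f(0,u)=W(u)$, each left-hand side tends to one and the trace tends to four. Hence $N\le4R$. □

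## 5. Final Remarks

We have shown that a convex sum of $O(n^2)$ small polynomial elements can be minimized at essentially the present cost of inverting a dense matrix, whether or not the elements are convex. On meshes, the cost is essentially that of nested dissection.

The results have three limitations. First, the hidden factors are large, so Algorithm 3.1 is not proposed as a practical code, and we report no numerical tests. Second, the operation counts assume exact arithmetic and depend on $\ln M$. We have not analysed bit complexity. Third, the elements must be polynomial or analytic. This is a stronger smoothness requirement than that of [1], although uniform convexity is not needed. Whether (1.2) holds for nonconvex elements that only have Lipschitz continuous Hessians remains open.
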